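\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Two Generalized Derivative-free Methods for Nonlinear Equations with Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamiss, Alshahrani and Syed introduced two derivative-free projection methods, GMOPCGM and GCGPM, for monotone equations with convex constraints. We prove the global convergence of both by one short argument. If the residuals stay away from zero, the line search forces the lengths of the directions to tend to infinity, while the update formulas keep the successor of a long direction bounded. Neither a trust region property nor a formula bounding the step length is needed. Lipschitz continuity is used only on bounded sets for GMOPCGM, and not at all for GCGPM. A separate example shows that it cannot be omitted for GMOPCGM, contrary to what has been claimed.
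\end{abstract}

\noindent\textbf{Keywords:} Monotone equations, Derivative-free methods, Hyperplane projection, Global convergence

\section{Introduction}

Let $G:\R^n\to\R^n$ be continuous and let $\Gamma\subset\R^n$ be closed and convex. The problem is to solve
\begin{equation}\label{eq:problem}
G(x)=0,\qquad x\in\Gamma .
\end{equation}
Large instances with monotone $G$ occur, for example, in compressed sensing \cite{XWH}, where $G$ is not differentiable. Solodov and Svaiter \cite{SS} showed how a line search from an iterate $x_k$ along a direction $p_k$ yields a hyperplane separating $x_k$ from the solutions, onto which $x_k$ can be projected. Sabi'u et al.\ \cite{Sabiu} used this technique with a modified optimal Perry direction (MOPCGM). Zheng et al.\ \cite{Zheng} used it with a direction of Hager--Zhang type (CGPM).

In 2025, Hamiss, Alshahrani and Syed \cite{HAS} generalized both directions by a spectral parameter and called the resulting methods GMOPCGM and GCGPM. Their main result \cite[Theorems 1 and 2]{HAS} is that each method satisfies
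\begin{equation}\label{eq:goal}
\liminf_{k\to\infty}\|G_k\|=0,\qquad\text{where } G_k=G(x_k).
\end{equation}
Lipschitz continuity is a standing assumption of their analysis, although their abstract says that GMOPCGM does not need it. Their 2026 paper \cite{HAS2} states that claim as a theorem, and lists the removal of the assumption for GCGPM as future work.

The shortest treatment of these methods that we know is \cite{HAS2}. Like \cite{HAS}, it uses two descent lemmas, two lower bounds for the step length $\alpha_k$, two lemmas giving $\alpha_k\|p_k\|\to0$, a trust region property $\|p_k\|\le\kappa\|G_k\|$, and separate final arguments. All of those final arguments need $\{p_k\}$ to be bounded. For GCGPM this is not proved there, and for GMOPCGM the stated trust region bound is false (Remark~\ref{rem:trust}). Unified analyses of projection methods are also available; see Ou and Li \cite{OL} and Jin et al.\ \cite{JWD}. The framework of \cite{JWD} contains the line search used here, but it takes the trust region property as a hypothesis.

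We observe that it is enough to exclude $\|p_k\|\to\infty$, and that this is much easier than bounding every direction. The note contains the following.
\begin{enumerate}
\item[(i)] A single proof of \eqref{eq:goal} for both methods, based on two elementary lemmas. It also gives convergence of the whole sequence to a solution.
\item[(ii)] Weaker hypotheses, at no extra cost: Lipschitz continuity on bounded sets for GMOPCGM, and continuity for GCGPM.
\item[(iii)] An example, not used in the proof, in which GMOPCGM fails for a continuous monotone mapping. Thus the one claim about \eqref{eq:goal} that we do not prove is false.
\end{enumerate}

Several ingredients are known. The descent inequalities are those of \cite{HAS}, the second going back to Hager and Zhang \cite{HZ}. Lemma~\ref{lem:fejer} is the argument of \cite{SS}. That one trial step is accepted throughout a neighborhood is a standard fact about Armijo rules \cite{Polak}, and estimating directions under the hypothesis that convergence fails is usual for conjugate gradient methods \cite{GN}. For other directions, convergence without Lipschitz continuity appears in \cite{FSW,IAA}. Everything we need is proved below. What we add is the normalized form of the two directions and the second step in the proof of Theorem~\ref{thm:main}.

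Section~\ref{sec:methods} describes the methods and proves their convergence. Section~\ref{sec:example} gives the example, and a short conclusion follows.

\section{The Generalized Derivative-Free Methods}\label{sec:methods}

Throughout, $G$ is continuous and $\Pi_C$ is the Euclidean projection onto a closed convex set $C$. We use the following assumptions.
\begin{enumerate}
\item[(A1)] Problem \eqref{eq:problem} has a solution.
\item[(A2)] $G$ is monotone: $(G(x)-G(y))^T(x-y)\ge0$ for all $x,y\in\R^n$.
\item[(A3)] (For GMOPCGM only.) $G$ is Lipschitz continuous on bounded sets.
\end{enumerate}
The first two are used in \cite[Lemmas 8 and 11]{HAS} and are listed explicitly in \cite{HAS2}.

\subsection{The Generalized MOPCGM and CGPM Directions}

Fix $\tau>0$ and $0<\alpha_{\min}\le\alpha_{\max}$. For GCGPM, assume $\alpha_{\min}>(1+\tau)/2$, as in \cite[Theorem 2]{HAS}. Both methods start with $p_0=-G_0$. Given the step length $\alpha_k>0$ and the next iterate, put
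\[
s_k=\alpha_kp_k,\qquad y_k=G_{k+1}-G_k,\qquad w_k=y_k+b_kp_k .
\]
For GMOPCGM, $b_k=\tau\alpha_k$, and $w_k$ is the vector called $v_k$ in \cite{HAS}. For GCGPM, $b_k$ is the number $r_{k+1}=1+\max\{0,\cdot\}$ of \cite{HAS}, and we allow any $b_k\ge1$.

Let $\lambda=\lambda_{k+1}\in[\alpha_{\min},\alpha_{\max}]$ be the spectral parameter and write $g=G_{k+1}$. The GMOPCGM direction is
\begin{equation}\label{eq:mop}
p_{k+1}=-\Big(\lambda+\theta\,\frac{g^Tp_k}{\|g\|^2}\Big)g+\theta p_k,
\qquad \theta=\frac{(w_k-ts_k)^Tg}{p_k^Tw_k},
\qquad t=\lambda\frac{s_k^Tw_k}{\|s_k\|^2},
\end{equation}
and the GCGPM direction is
\begin{equation}\label{eq:cg}
p_{k+1}=-\lambda g+\theta p_k+\tau a w_k,
\qquad \theta=\frac{g^Tw_k-\lambda a\|w_k\|^2}{p_k^Tw_k},
\qquad a=\frac{g^Tp_k}{p_k^Tw_k}.
\end{equation}
Statement \eqref{eq:goal} concerns runs that generate an infinite sequence, so $G_k\neq0$ and $p_k^Tw_k\ne0$ for all $k$.

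Neither direction depends on the lengths of $p_k$ and $w_k$. We therefore normalize these vectors:
\[
u_k=\frac{p_k}{\|p_k\|},\qquad h_k=\frac{w_k}{u_k^Tw_k}.
\]

\begin{lemma}\label{lem:dir}
For either method there are constants $c,C>0$ such that, for all $k\ge0$,
\begin{equation}\label{eq:dir}
G_k^Tp_k\le-c\|G_k\|^2
\qquad\text{and}\qquad
\|p_{k+1}\|\le C\|h_k\|^2\|G_{k+1}\|.
\end{equation}
For GMOPCGM, moreover, $G_k^Tp_k=-\lambda_k\|G_k\|^2$ when $k\ge1$.
\end{lemma}

\begin{proof}
With $u=u_k$ and $h=h_k$, formulas \eqref{eq:mop} and \eqref{eq:cg} read, respectively,
\begin{align}
p_{k+1}&=-\lambda g+\big(h^Tg-\lambda\,u^Tg\big)\Big(u-\frac{u^Tg}{\|g\|^2}\,g\Big),\label{eq:mop2}\\
p_{k+1}&=-\lambda g+\big(h^Tg-\lambda\|h\|^2u^Tg\big)u+\tau(u^Tg)h.\label{eq:cg2}
\end{align}
The last factor in \eqref{eq:mop2} is the projection of $u$ onto $g^\perp$, so its norm is at most $1$. Also $\|h\|\ge u^Th=1$. The triangle inequality now gives the second estimate with $C=2\alpha_{\max}+1+\tau$.

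From \eqref{eq:mop2}, $g^Tp_{k+1}=-\lambda\|g\|^2$. From \eqref{eq:cg2}, with $d=(u^Tg)h$,
\[
g^Tp_{k+1}=-\lambda\|g\|^2+(1+\tau)g^Td-\lambda\|d\|^2
\le-\Big(\lambda-\frac{1+\tau}{2}\Big)\big(\|g\|^2+\|d\|^2\big).
\]
Since $\lambda\ge\alpha_{\min}$ and $G_0^Tp_0=-\|G_0\|^2$, the first estimate follows.
\end{proof}

\subsection{The Algorithm}

Choose $x_0\in\R^n$, $\beta,\zeta>0$, $\rho\in(0,1)$ and $0<\zeta_1\le\zeta_2$. For $k=0,1,\dots$, as long as $G_k\ne0$, do the following.
\begin{enumerate}
\item Compute $p_k$ as above.
\item Let $\alpha_k$ be the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ with
\begin{equation}\label{eq:ls}
-G(x_k+\alpha p_k)^Tp_k\ge\zeta\alpha\|p_k\|^2\,\Pi_{[\zeta_1,\zeta_2]}\big(\|G(x_k+\alpha p_k)\|\big).
\end{equation}
\item Put $z_k=x_k+s_k$ and
\begin{equation}\label{eq:update}
\nu_k=\frac{G(z_k)}{\|G(z_k)\|},\qquad
\delta_k=\nu_k^T(x_k-z_k),\qquad
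x_{k+1}=\Pi_\Gamma(x_k-\gamma_k\delta_k\nu_k),
\end{equation}
where the relaxation factors $\gamma_k$ lie in a fixed compact subinterval of $(0,2)$.
\end{enumerate}
Since $G_k^Tp_k<0$ and $G$ is continuous, \eqref{eq:ls} holds for all small $\alpha>0$. Hence $\alpha_k$ exists, and \eqref{eq:ls} gives $G(z_k)\ne0$ and $\delta_k>0$.

\begin{remark}
These are Algorithms 1 and 2 of \cite{HAS} with the early exits omitted; $\delta_k\nu_k$ is their $\mu_kG(z_k)$. The proofs in \cite{HAS} take $\lambda_k\in[\alpha_{\min},\alpha_{\max}]$ and a constant $\gamma\in(0,2)$. We allow any rules for $\lambda_k$ and $\gamma_k$ within the stated ranges. A varying $\gamma_k$ does need some restriction: with $\gamma_k=2^{-k}$, GMOPCGM stalls even for $G(x)=x$ on $\R$.
\end{remark}

\subsection{Convergence Analysis}

Put $\sigma=\zeta\zeta_1$. The test \eqref{eq:ls} and monotonicity between $x_k$ and $z_k$ give
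\begin{equation}\label{eq:chain}
\sigma\|s_k\|\,\|p_k\|\le-G(z_k)^Tp_k\le-G_k^Tp_k .
\end{equation}

\begin{lemma}\label{lem:fejer}
Under (A1) and (A2), $\|x_k-x^*\|$ is nonincreasing for every solution $x^*$, the sequences $\{x_k\}$ and $\{z_k\}$ are bounded, and $s_k\to0$.
\end{lemma}

\begin{proof}
Monotonicity gives $\nu_k^T(z_k-x^*)\ge0$, that is, $\nu_k^T(x_k-x^*)\ge\delta_k$. As $\Pi_\Gamma$ is nonexpansive,
\[
\|x_{k+1}-x^*\|^2\le\|x_k-x^*-\gamma_k\delta_k\nu_k\|^2\le\|x_k-x^*\|^2-\gamma_k(2-\gamma_k)\delta_k^2 .
\]
Thus $\{x_k\}$ and $\{G_k\}$ are bounded and $\delta_k\to0$. By \eqref{eq:chain}, $\sigma\|s_k\|\le\|G_k\|$, so $\{z_k\}$ is bounded. Multiplying the first inequality of \eqref{eq:chain} by $\alpha_k$ gives $\sigma\|s_k\|^2\le\delta_k\|G(z_k)\|\to0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\{x_k\}$ be generated by GMOPCGM under (A1)--(A3), or by GCGPM under (A1) and (A2). Then $\liminf_{k\to\infty}\|G_k\|=0$. In fact, $\{x_k\}$ converges to a solution of \eqref{eq:problem}.
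\end{theorem}

\begin{proof}
Suppose that $\|G_k\|\ge\epsilon>0$ for all $k$.

\emph{Step 1: $\|p_k\|\to\infty$.} Otherwise $(x_k,p_k)\to(\bar x,\bar p)$ along a subsequence, and $G(\bar x)^T\bar p\le-c\epsilon^2<0$ by \eqref{eq:dir}. By continuity, some trial step $\bar\alpha=\beta\rho^i$ satisfies
\[
-G(\bar x+\bar\alpha\bar p)^T\bar p>\zeta\zeta_2\,\bar\alpha\|\bar p\|^2 .
\]
Then $\bar\alpha$ passes the test \eqref{eq:ls} for all large $k$ in the subsequence. For these $k$ we have $\|s_k\|\ge\bar\alpha\|p_k\|\to\bar\alpha\|\bar p\|>0$, contrary to Lemma~\ref{lem:fejer}.

\emph{Step 2: a long direction has a bounded successor.} We claim that $y_k/b_k$ is bounded. For GCGPM this holds because $\{G_k\}$ is bounded and $b_k\ge1$. For GMOPCGM, let $L$ be a Lipschitz constant on a ball containing all $x_k$ and $z_k$. For large $k$ we have $x_k\in\Gamma$ and, since $s_k\to0$, $\|G(z_k)\|\ge\epsilon/2$. By \eqref{eq:update}, \eqref{eq:chain} and the last assertion of Lemma~\ref{lem:dir},
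\[
\|y_k\|\le L\|x_{k+1}-x_k\|\le2L\delta_k
=2L\alpha_k\frac{-G(z_k)^Tp_k}{\|G(z_k)\|}
\le\frac{4L\alpha_{\max}\|G_k\|^2}{\epsilon}\,\alpha_k .
\]
As $b_k=\tau\alpha_k$, the claim follows.

By the claim and Step 1, $e_k=y_k/(b_k\|p_k\|)\to0$. Since $w_k=b_k\|p_k\|(u_k+e_k)$,
\[
\|h_k\|=\frac{\|u_k+e_k\|}{|1+u_k^Te_k|}\to1 .
\]
So $\{p_{k+1}\}$ is bounded by \eqref{eq:dir}. This contradicts Step 1 and proves \eqref{eq:goal}.

Finally, \eqref{eq:goal} shows that the bounded sequence $\{x_k\}$ has a cluster point $x^*\in\Gamma$ with $G(x^*)=0$. Since $\|x_k-x^*\|$ is nonincreasing, $x_k\to x^*$.
\end{proof}

\begin{remark}
Step 1 does not use (A3). Hence GMOPCGM converges under (A1) and (A2) alone whenever $\{p_k\}$ has a bounded subsequence. This covers the Lipschitz-free arguments of \cite{HAS,HAS2}, which take the whole sequence $\{p_k\}$ to be bounded.
\end{remark}

\section{An Example without Lipschitz Continuity}\label{sec:example}

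The convergence proof is complete. This section only explains why (A3) appears in it. In GMOPCGM, $y_k$ is the increment of $G$ along $x_{k+1}-x_k$ and not along $s_k$. Monotonicity therefore does not give $s_k^Ty_k\ge0$, and the denominator in \eqref{eq:mop} can be made almost zero at every iteration.

\begin{proposition}\label{prop:example}
Fix any parameters of GMOPCGM, and any rules that compute admissible $\lambda_k$ and $\gamma_k$ from the values already obtained. There are a continuous monotone $G:\R^2\to\R^2$ with $G(0)=0$, a line $\Gamma$ through $0$, and $x_0\in\Gamma$, such that the method generates an infinite sequence with $\|G_k\|\ge\sqrt2$ for all $k$.
\end{proposition}

\begin{proof}
Let $A=2+4\tau\beta$ and let $\Gamma$ be spanned by $(1,A+1)$. For a continuous nonincreasing function $f:\R\to[1,A]$ with $f(0)=A$, define
\[
G(\xi,\eta)=\min\{\eta-A\xi,\,1\}\,(-A,1)+\big(A-f(\xi)\big)(1,0).
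\]
Each summand has the form $\psi(v^Tx)v$ with $\psi$ continuous and nondecreasing. So $G$ is continuous and monotone, and $G(0)=0$. On the half-plane $H=\{\eta-A\xi\ge1\}$ we have $G=(-f(\xi),1)$, whose norm is at least $\sqrt2$. We construct $f$ so that the iterates $x_k=(\xi_k,\eta_k)$ stay in $H$.

Take $x_0\in\Gamma$ with $\xi_0$ so large that $H$ contains the ball of radius $3\beta+2$ about $x_0$, and put $f=1$ on $[\xi_0,\infty)$. At stage $k$, the function $f$ has been defined on $[\xi_k,\infty)$, these values determine the run up to $p_k$, and the first coordinate of $p_k$ is positive. The line search then meets only known values of $f$, so $s_k=(s_k',s_k'')$ and $x_{k+1}$ are determined too. Put
\[
q_k=f(\xi_k),\qquad D_k=\tau\|s_k\|^2/s_k'>0 .
\]
At stage $0$ we have $p_0=(1,-1)$, $\|s_0\|\le\sqrt2\beta$ and $D_0\le2\tau\beta$. For $j\ge1$ we shall arrange that
\begin{equation}\label{eq:inv}
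s_j',\,s_j''>0,\qquad \|s_j\|\le2^{-j},\qquad 2D_j\le2^{-j},\qquad 0<q_j-q_{j-1}<2D_{j-1}.
\end{equation}

Assume \eqref{eq:inv} for $1\le j\le k$. Summing gives $q_k+2D_k<A$ and $2\sum_{j=0}^k\|s_j\|<3\beta+2$. Since $\|x_{j+1}-x_j\|\le2\delta_j\le2\|s_j\|$, the points $x_k$, $z_k$ and $x_{k+1}$ lie in $H$. In particular $G(z_k)^T(1,A+1)>0$, so \eqref{eq:update} gives $\xi_{k+1}<\xi_k$.

Extend $f$ affinely to $[\xi_{k+1},\xi_k]$ with $f(\xi_{k+1})=q=q_k+\Delta$, where $\Delta\in(0,2D_k)\setminus\{D_k\}$ is to be chosen. Then $1<q<A$ and
\[
G_{k+1}=(-q,1),\qquad w_k=\tau s_k-(\Delta,0),\qquad s_k^Tw_k=s_k'(D_k-\Delta).
\]
The vector $(1,q)$ spans $G_{k+1}^\perp$, so \eqref{eq:mop2} gives
\[
p_{k+1}=\lambda_{k+1}(q,-1)+T(1,q),\qquad
\left|T-\frac{(w_k^TG_{k+1})(s_k'+qs_k'')}{(1+q^2)\,s_k'\,(D_k-\Delta)}\right|\le\alpha_{\max}.
\]
At $\Delta=D_k$ we have $w_k=\tau(s_k''/s_k')(-s_k'',s_k')$, so the numerator of the fraction equals
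\[
\tau\,(s_k''/s_k')\,(s_k'+qs_k'')^2 .
\]
This is nonzero: for $k\ge1$ by \eqref{eq:inv}, and for $k=0$ because $s_0=\alpha_0(1,-1)$ and $q>1$. Hence $T\to+\infty$ as $\Delta$ tends to $D_k$ from the appropriate side.

Once $T>\alpha_{\max}$, both coordinates of $p_{k+1}$ are positive, the first exceeds $T$, and the second is at most $A$ times the first. The next line search stays in $\{\xi\ge\xi_{k+1}\}$, where $G$ is now defined, continuous and monotone. By \eqref{eq:chain} and Lemma~\ref{lem:dir},
\[
\|s_{k+1}\|\le\frac{\alpha_{\max}(1+A^2)}{\sigma T},
\qquad\text{and also}\qquad
D_{k+1}\le\tau(1+A)\|s_{k+1}\| .
\]
Choosing $\Delta$ so that $T$ is large enough gives \eqref{eq:inv} for $j=k+1$.

Points of $\Gamma\cap H$ have $\xi\ge1$, so $\xi_k\downarrow\xi_\infty\ge1$, while $q_k\uparrow q_\infty\le A$. Complete $f$ by setting $f(\xi_\infty)=q_\infty$ and $f=A$ on $(-\infty,0]$, and by interpolating affinely on $[0,\xi_\infty]$. Then $f$ is continuous and nonincreasing, and the method applied to the resulting $G$ produces exactly the constructed sequence in $H$.
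\end{proof}

Proposition~\ref{prop:example} disproves \cite[Theorem 1]{HAS2} and the corresponding claim in the abstract of \cite{HAS}. The listing in \cite{HAS} has an additional exit when the residual fails to decrease. Taking that exit would only stop the run above at $x_1$, which is not a solution.

\begin{remark}\label{rem:trust}
Stop the construction after the first extension, and complete $f$ affinely on $[0,\xi_1]$ and by $A$ on $(-\infty,0]$. Then $G$ has a Lipschitz constant $L$ independent of $\Delta$, yet $\|p_1\|/\|G_1\|\to\infty$ as $\Delta\to D_0$. So the trust region bound of \cite[Lemma 7]{HAS} and \cite[Lemma 8]{HAS2}, whose constant depends only on $L$ and the parameters, does not hold. At $\Delta=D_0$ the direction is undefined. One may restart with $p_{k+1}=-\lambda_{k+1}G_{k+1}$ whenever $p_k^Tw_k=0$. Theorem~\ref{thm:main} then holds with the same proof, because the descent relations persist and $e_k\to0$ excludes restarts for large $k$.
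\end{remark}

\section*{Conclusion}

GMOPCGM and GCGPM converge for the same reason. Failure would force $\|p_k\|\to\infty$, but then $w_k$ becomes parallel to $p_k$ in the limit and $p_{k+1}$ stays bounded. For solvable monotone problems, GCGPM needs only continuity. For GMOPCGM, Lipschitz continuity on bounded sets is sufficient and continuity alone is not.

\end{document}
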